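# Wide Trust: A Sharp Batch-Size Threshold for Dominant Incentives on Publicly Assigned Binary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Bayesian Trust mechanism makes truthful work dominant for a large crowd using only a few gold tasks, provided that every worker shares infinitely many tasks with her peer. We determine how far this requirement can be reduced when workers know who their peers are. We consider binary tasks with a uniform prior, uniform strategies, costly effort, bounded rewards and at most $r$ answers per task. For $n$ workers of a given accuracy and a public assignment, the critical batch size is $\sqrt{\ln n/((r-1)D)}$, where $D$ is an explicit divergence. With batches smaller by any fixed factor, every dominant mechanism needs polynomially many gold tasks, even when everybody is truthful. With batches larger by any fixed factor, $1+o(1)$ gold tasks suffice in expectation whenever all workers have at least the given accuracy. The mechanism that achieves this may consult the oracle after seeing the answers. It is dominant and asymptotically fair whatever uniform strategies the other workers play.

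## 1 Introduction

A requester can make truthful work dominant by checking workers against gold tasks. With bounded rewards and bounded reuse of each task, the number of gold tasks then grows linearly with the crowd. Goel and Faltings (2019) showed how to avoid this growth. Their Deep Bayesian Trust mechanism measures a few workers on gold, measures further workers against those, and continues along a tree. A worker's reward does not depend on which peer was used to measure her, so the incentive would survive even if the peer were announced.

These guarantees are proved in the limit of infinitely many shared tasks. With finite batches, an honest peer sometimes looks like one who guesses. The mechanism cannot ignore this event, because a worker must have a reason to work even if her peers really are guessing. It therefore spends gold on false alarms. The question is how long the batches must be to keep the total number of false alarms bounded.

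In this paper, we answer this question for binary tasks with a uniform prior, uniform strategies, costly effort and bounded rewards. Let $m$ be the batch size and $r$ the largest number of answers per task. Our contributions are the following.

- For public assignments, we prove that every dominant mechanism uses at least $n\exp(-(r-1)Dm^2-O(m))$ gold tasks in expectation on a truthful crowd of a given accuracy. The constant $D$ depends only on $r$ and that accuracy.
- For adaptive assignments in which each worker is told her at most $k$ peers, we prove that constant gold requires $mk=\Omega(\log n)$. A tree with constant branching and announced peers therefore needs batches of size $\Omega(\log n)$.
- We construct the **Wide Trust Mechanism**, which has a public assignment and comes arbitrarily close to the exponent $(r-1)Dm^2$ whenever all workers have at least the given accuracy. Hence the threshold for public assignments is $\sqrt{\ln n/((r-1)D)}$, including the constant. The mechanism consults the oracle after collecting the answers.
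- We show that this mechanism is exactly dominant at finite, sufficiently large batch sizes, and fair up to a factor $1+o(1)$.

The square root arises because a worker can have $(r-1)m$ different peers, each of whom gives $m$ answers. One informative peer is enough to evaluate her. A false alarm can thus be made to require about $(r-1)m^2$ answers that all look like guesses. The main difficulty is to verify the peers this reliably without using gold on them.

## 2 Related Work

Earlier mechanisms fall into two groups. The first relies on ground truth. Gao, Wright and Leyton-Brown (2016) study spot checks made with a fixed probability. Zarkoob, Fu and Leyton-Brown (2019) let the probability depend on all reports about a single task, and minimize the checking done on truthful workers subject to dominance. Theirs is the closest earlier lower bound, and it also comes from the case in which a worker's peers make no effort. In their model the other reports turn out not to help. We show that with batches they reduce the checking rate to $e^{-\Theta(m^2)}$.

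The second group uses only peer answers, as in Dasgupta and Ghosh (2013). Kong (2020) obtains dominant truthfulness with finitely many tasks, and Kong (2026) and Aznag et al. (2026) study how many tasks such mechanisms need. There, permuting the labels can pay as much as truth-telling. We require truth-telling to be strictly best and to cover the cost of effort, even against peers who guess or invert their answers.

Between the two groups, Della Penna and Reid (2012) suggest propagating gold information through overlapping tasks. De Alfaro et al. (2016) obtain a Nash guarantee with constant supervision, and Goel and Faltings (2019) obtain dominance in the infinite-batch limit. We know of no earlier bound on how batches must grow with the crowd to keep dominance with constant gold.

Several of our tools are standard. We propagate signs by power iteration, as Karger, Oh and Shah (2014) do. We estimate accuracies from triples of workers (Bonald and Combes 2017) and remove biases by subtracting an answer to an unrelated task (Dasgupta and Ghosh 2013). Following a rough global estimate by sharp local tests is familiar from exact community recovery (Abbe, Bandeira and Hall 2016). Our local test is in the style of Hoeffding (1965), and the lower bound adapts the converse of the Chernoff–Stein lemma (Cover and Thomas 2006).

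## 3 Model

There are $n$ workers and an unlimited supply of tasks. The ground truths $G\in\{\pm1\}$ are independent and uniform. We use the strategy model of Goel and Faltings (2019). A worker $u$ who pays an effort cost $C>0$ observes each task of her batch through a $2\times2$ proficiency matrix $A_u$, and reports through a stochastic matrix $S_u$. She is *truthful* if she makes the effort and $S_u=I$. Without effort, her reports are independent of the truth. Strategies are *uniform*, meaning that the same rule is applied to every task, and all answers are independent given the truths.

**Definition 1 (Profile).** The answers $Y_u\in\{\pm1\}$ of worker $u$ are described by
$$\mathbb E[Y_u\mid G]=a_u+\theta_uG .$$
A profile is the list of all pairs $(a_u,\theta_u)$.

With effort, $\theta_u=(\operatorname{tr}A_u-1)(\operatorname{tr}S_u-1)$. Without effort, $\theta_u=0$. Up to scaling, $\theta_u$ is the limiting reward of Deep Bayesian Trust. A worker with $a_u=\theta_u=0$ *tosses coins*.

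We fix $\theta\in(0,1)$ and an integer $r\ge2$ throughout.

**Definition 2 (Reliable and Reference Profiles).** A profile is reliable if $|\theta_u|\ge\theta(1+|a_u|)$ for every $u$. In the reference profile, everybody is truthful and has accuracy $(1+\theta)/2$ on both labels, so that $(a_u,\theta_u)=(0,\theta)$.

For example, a profile is reliable if every worker has accuracy at least $(1+\theta)/2$ on both labels. It stays reliable if any of these workers invert their answers.

**Definition 3 (Mechanism).** A mechanism gives each worker one batch of at most $m$ tasks, and each task to at most $r$ workers. It may randomize, and may ask an oracle for the truth of any task at any time. Such a task is called *gold*. Each worker $i$ receives a reward $R_i\in[-B,B]$.

**Definition 4 (Public Assignment).** An assignment is public if it is deterministic and fixed in advance. The peers of a worker are the workers who share a task with her.

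**Definition 5 (DUSIC).** A mechanism is dominant uniform strategy incentive compatible if, for every worker and all uniform strategies of the others, truthfulness strictly maximizes her expected reward minus her effort cost.

Let $Q_l$ be the joint law of $l$ answers to one task in the reference profile, and let $U$ be the law of a fair coin. The constant in our results is
$$D=\mathrm{KL}(U\times Q_{r-1}\,\|\,Q_r)>0 .$$
This is the lautum information (Palomar and Verdú 2008) between one answer and the other $r-1$. For $r=2$ it equals $-\frac12\ln(1-\theta^4)$.

## 4 Finding Trustworthiness up to a Sign

We first describe a calibration procedure that uses no gold. It estimates the workers' parameters up to one common sign. All proofs are in the supplementary material at the end.

Consider a block of $N$ workers, identified with $\mathbb Z_N$, where $3^m\le N\le e^{m^3}$. Put
$$s=2\lceil\sqrt m\,\rceil,\qquad \rho=m^{-1/10},\qquad \ell=\lceil\log_2(100N)\rceil .$$
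In Sections 4 and 5, $m$ is sufficiently large. Implied constants may depend on $r$, $\theta$ and the constants $\gamma,\delta$ below, but never on $N$ or the profile. We set $\operatorname{sign}0=1$.

Each worker $u$ answers $s+1$ tasks alone. The mean of her first $s$ answers is an unbiased estimate $\hat a_u$ of $a_u$. The last task is her *reserve task*, with answer $Y_u^*$ and truth $G_u^*$.

Each $u$ also has *local links* to $u+1$ and $u+2$, and links called *arcs* to $2u$ and $2u+1$. Every link between distinct workers $u,v$ receives its own $s$ tasks, answered by these two. We group these tasks in pairs and put
$$\hat c_{uv}=\frac1s\sum_{\text{pairs}}(Y_u-Y_u')(Y_v-Y_v').$$
This is an unbiased estimate of $\theta_u\theta_v$. A worker belongs to at most eight links, so she has received at most $9s+1$ tasks so far.

The *walk from $u$* starts at $u$ and follows $\ell$ uniformly random arcs. It is the usual walk on a de Bruijn graph. To evaluate a worker $i$, we calibrate the crowd without her.

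> **Calibration without $i$**
>
> 1. Replace the estimate of every link containing $i$ by $0$.
> 2. Label each arc by the sign of its estimate if the estimate has absolute value at least $\theta^2/2$, and by $0$ otherwise. Label loops by $1$.
> 3. Let $M(u,w)$ be the expectation of the product of the labels on the walk from $u$, times the indicator that the walk ends at $w$.
> 4. Among the $N$ vectors $\operatorname{sign}M(v,\cdot)$, choose $\xi$ to maximize $\|M\xi\|_1$.
> 5. If the three local estimates on $\{u,u+1,u+2\}$ have absolute value at least $\theta^2/2$, put
> $$t_u=\operatorname{sign}\big((M\xi)_u\big)\,\big|\hat c_{u,u+1}\hat c_{u,u+2}/\hat c_{u+1,u+2}\big|^{1/2}.$$
> 6. Add such a worker $u$ to the *pool* $\mathcal P$ if $|(M\xi)_u|\ge0.7$ and $|t_u|\ge\theta(1+|\hat a_u|)-\sqrt\rho$.

Note that $i\notin\mathcal P$, and that $|t_u|\ge\theta/2$ on $\mathcal P$.

For the analysis, call an estimate *accurate* if its original value is within $\rho$ of its mean. Loops count as accurate. Let $F(u)$ be the expected number of inaccurate arcs on the walk from $u$, averaging only over the walk, plus the number of inaccurate estimates among $\hat a_u$ and the three in step 5. Call $u$ *clean* if $F(u)\le0.01$, and *dirty* otherwise.

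**Lemma 1.** *In every profile, a given worker is dirty with probability $\exp(-\Omega(m^{0.3}))$. For fixed $\gamma>0$ and any set of $k\ge3$ workers, at least $\gamma k$ of them are dirty with probability $\exp(-\Omega(m^{0.3}k/\ln k))$.*

**Lemma 2.** *In every profile, there is a sign $\tau$, determined by the profile and the estimates, such that $t_u=\tau\theta_u+O(\rho)$ for all clean $u\in\mathcal P$.*

**Lemma 3.** *In a reliable profile with at most $N/100$ dirty workers, all but $O(1)$ of the clean workers belong to $\mathcal P$.*

For $k=\Theta(m^2)$, the second bound in Lemma 1 is $e^{-\omega(m^2)}$. Calibration therefore takes a vanishing share of each batch, and its failures will not affect the exponent.

## 5 The Wide Trust Mechanism

The rest of each batch consists of *exam tasks*. Let $m'$ be the largest multiple of $r$ not exceeding $m-9s-1$. Partition $\{1,3,\dots,3^{m'-1}\}$ into sets of size $r$. For each such set $H$ and each $x\in\mathbb Z_N$, give a new task to the workers $x+H$. Every worker receives $m'=m-O(\sqrt m)$ exam tasks.

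Fix a worker $i$. An *exam peer* is a worker $j$ who shares an exam task with $i$. If that task comes from $H$, the *test tasks* of $j$ are her $m'-r$ exam tasks from the other sets. The workers other than $j$ on these tasks are called *witnesses*.

**Lemma 4.** *Worker $i$ has $(r-1)m'$ exam peers and shares one exam task with each. A test task of $j$ contains neither $i$ nor another exam peer. Every witness appears in exactly two test tasks, so there are $\Theta(m^2)$ witnesses.*

### Informativeness Criterion

A test task is *usable* if all its witnesses are in $\mathcal P$. On a usable task, we replace the answer $Y_u$ of each witness by an independently drawn sign $Z_u$ with mean
$$\theta(Y_u-\hat a_u)/t_u,\quad\text{clipped to }[-1,1].$$
This added noise makes all clean witnesses behave almost like reference workers, up to the common sign $\tau$.

Let $\pi_j$ be the empirical distribution of $(Y_j,Z_1,\dots,Z_{r-1})$ over the usable test tasks of $j$, with the witnesses of each task in a fixed order. Let $\pi_j^1$ be its first marginal. Fix a small $\delta>0$. We call $j$ *silent* if she has fewer than $m/2$ usable test tasks, or if
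$$\|\pi_j-\pi_j^1\times Q_{r-1}\|_1\le\delta .$$
For a peer who is not silent, put $f_j=\theta^{-1}\mathbb E_{\pi_j}[YZ_1]$. Her weight is $w_j=1/f_j$ if $|f_j|\ge\delta/4$, and $w_j=0$ otherwise.

> **Mechanism 1: The Wide Trust Mechanism (one block)**
>
> 1. Assign the tasks described above and collect the answers.
> 2. Choose one worker $v$ uniformly at random and ask the oracle for $G_v^*$.
> 3. For each worker $i$, calibrate without $i$ and test her exam peers.
> 4. If $|\mathcal P|<N/2$ or all her exam peers are silent, *audit* $i$: ask the oracle for $G_i^*$ and pay $R_i=Y_i^*G_i^*$.
> 5. Otherwise, let $j$ be her first exam peer who is not silent, and let $Y_i,Y_j$ be their answers to their common exam task. Pay
> $$R_i=\Gamma\,w_j\,Y_j\,(Y_i-Y_i^*),$$
> where $\Gamma=\dfrac{N}{|\mathcal P|}\cdot\dfrac{Y_v^*G_v^*}{t_v}$ if $v\in\mathcal P$, and $\Gamma=0$ otherwise.

The weight $w_j$ estimates $\tau/\theta_j$, and $\Gamma$ has mean close to $\tau$. The single gold task of step 2 thus cancels the unknown sign for everybody. Rewards are bounded by $32/(\theta\delta)$.

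If $n\le e^{m^3}$, the crowd is one block. Otherwise we split it into $\lceil n/\lfloor e^{m^3}\rfloor\rceil$ blocks of nearly equal size.

## 6 Analysis

We begin with the lower bounds. Both assume only that the mechanism is DUSIC for workers who have the reference proficiency.

**Theorem 1.** *Suppose that a DUSIC mechanism has a public assignment in which each worker has at most $k\ge1$ peers. In the reference profile, its expected number of gold tasks is at least*
$$\frac{nC}{4Br(k+1)}\exp\Big(-Dmk-c\sqrt{mk\ln(4B/C)}\Big),$$
*where $c$ depends only on $r$ and $\theta$. One may always take $k=(r-1)m$.*

Deep Bayesian Trust selects peers after seeing their answers, so we also consider adaptive assignments. Here the peers of a worker are those who answer one of her tasks before her reward is fixed. We say that a mechanism is *DUSIC with announced peers* if this set is told to her before she answers, and Definition 5 holds conditionally on the announcement.

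**Theorem 2.** *Suppose that a possibly adaptive mechanism is DUSIC with announced peers, and that each worker has at most $k$ peers. In the reference profile, its expected number of gold tasks is at least*
$$\frac{nC}{2Br}\Big(\frac{1-\theta}{1+\theta}\Big)^{mk}.$$

With bounded rewards, constant gold therefore needs $m=\Omega(\sqrt{\log n})$ for adaptive assignments as well. It needs $m=\Omega(\log n)$ if $k$ is bounded, whatever estimator or payment rule is used.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\delta$ and $m_0$, depending only on $r,\theta,\eta$, such that for all $m\ge m_0$ and $n\ge3^m$ the Wide Trust Mechanism has the following properties.*

*(i) In every profile, $\mathbb E R_i=c_i\theta_i$, where $c_i$ does not depend on $(a_i,\theta_i)$ and $c_i=1+O(m^{-1/20})$.*

*(ii) In every reliable profile, the expected number of gold tasks is at most*
$$1+n\exp\big(-(1-\eta)(r-1)Dm^2\big).$$

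**Corollary 1.** *Under the conditions of Theorem 3, multiply the rewards by $2C/\theta$. Then truthfulness is strictly dominant among uniform strategies for every worker with $\operatorname{tr}A_i-1\ge\theta$. Any strategy whose reports are independent of the truth has expected reward exactly zero.*

Theorems 1 and 3 together locate the threshold.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and $C>0$, let $n\to\infty$, and put*
$$m^*=\sqrt{\frac{\ln n}{(r-1)D}} .$$

*(i) If $m\le(1-\varepsilon)m^*$, every DUSIC mechanism with a public assignment and $B\le n^{o(1)}$ uses at least $n^{2\varepsilon-\varepsilon^2-o(1)}$ gold tasks in expectation in the reference profile.*

*(ii) If $m\ge(1+\varepsilon)m^*$, some mechanism with a public assignment and $B$ independent of $n$ is DUSIC for workers with $\operatorname{tr}A_i-1\ge\theta$, and uses $1+o(1)$ gold tasks in expectation in every reliable profile.*

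**Limitations.** The lower bounds do not cover mechanisms that keep the peers secret. Our mechanism, unlike Deep Bayesian Trust, consults the oracle and pays only after all answers are in. Its bound on gold requires every worker to be reliable, although its incentives do not. The value of $m_0$ is large, so the construction identifies the threshold without being a practical design.

### Fairness of Rewards

Goel and Faltings call a mechanism fair when expected rewards are proportional to accuracy and unaffected by the peer. Theorem 3(i) gives this up to a factor $1+O(m^{-1/20})$, uniformly over the proficiencies and strategies of all other workers. The lower bounds do not assume fairness. Asymptotic fairness therefore does not change the threshold.

## 7 Conclusions

For publicly assigned binary tasks with a uniform prior, the infinite batches of Deep Bayesian Trust can be shortened to about $\sqrt{\ln n/((r-1)D)}$ tasks, and no further, while keeping dominance, bounded rewards and constant gold on a reliable crowd. The obstacle is the chance that all of a worker's honest peers look as if they were guessing. Reaching the threshold requires giving each worker many peers. Larger answer spaces, exact fairness at the threshold and the sharp constant for adaptive assignments are not settled here.

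## Supplementary Material

### A Proofs of the Lower Bounds

Several peers may answer the same task. The next lemma shows that this does not make their guessing easier to detect.

**Lemma 5.** *For $0\le j\le l\le r$, we have $\mathrm{KL}(U^j\times Q_{l-j}\,\|\,Q_l)\le jD$.*

*Proof.* Put $\alpha=\operatorname{artanh}\theta$. Under $Q_l$, if the answers seen so far sum to $X$, the next answer has mean $\theta\tanh(\alpha X)$. Apply the chain rule, revealing the $l-j$ reference answers first. These contribute nothing. A coin preceded by $t\le r-1$ answers with sum $X$ contributes $\mathbb E\varphi(X)$, where
$$\varphi(X)=-\tfrac12\ln\big(1-\theta^2\tanh^2(\alpha X)\big)$$
is increasing in $|X|$.

When all answers are reference answers, $|X|$ is a Markov chain that moves up from $x>0$ with probability $(1+\theta\tanh\alpha x)/2\ge1/2$. A coin moves it up with probability $1/2$. In both cases it always moves up from $0$. The two chains have the same parity, so they can be coupled with the all-reference chain never below the other. Hence
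$$\mathbb E\varphi(X)\le\mathrm{KL}(U\times Q_t\,\|\,Q_{t+1})\le D,$$
where the last step holds because discarding coordinates cannot increase divergence. Summing over the $j$ coins proves the lemma. ∎

**Proof of Theorem 1.** Fix $i$. Let $P$ be the law under the reference profile, and $P'$ the law when the peers of $i$ toss coins instead. Let $\mathcal T_i$ be the set of tasks answered by $i$ or a peer. Let $E_i$ be the event that some task in $\mathcal T_i$ becomes gold.

Under $P'$, all answers to the tasks of $i$ are independent fair coins, independent of the answers and truths of the other tasks. This remains true if $i$ also tosses coins. The two runs can therefore be coupled to agree unless one of her tasks becomes gold. DUSIC requires her expected rewards in these runs to differ by more than $C$, so
$$P'(E_i)\ge C/(2B).\tag{1}$$

The event $E_i$ is determined by the answers, the truths outside $\mathcal T_i$ and the mechanism's randomness: run the mechanism until it first asks about $\mathcal T_i$. Let $L$ be the log-likelihood ratio of $P'$ to $P$ for these data. It is a sum of independent terms, one for each task answered by a peer. There are at most $mk$ terms, each bounded in terms of $r$ and $\theta$.

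The peers give at most $mk$ answers, so Lemma 5 yields $\mathbb E_{P'}L\le Dmk$. Put $y=Dmk+c\sqrt{mk\ln(4B/C)}$. For a suitable $c$, Hoeffding's inequality gives $P'(L>y)\le C/(4B)$. With (1),
$$P(E_i)\ge e^{-y}P'(E_i,\ L\le y)\ge\frac{C}{4B}e^{-y}.$$
A task lies in $\mathcal T_i$ for at most $r(k+1)$ workers $i$. Summing over $i$ proves the theorem. ∎

**Proof of Theorem 2.** Let $J_i$ be the announced set. Let $E_i$ be the event that a task of $i$ is gold by the time her reward is fixed. For a possible announcement $J$, let $P^J$ be the law when the workers of $J$ toss coins and everybody else follows the reference profile.

On complete histories, including the truths, the likelihood ratio of $P$ to $P^J$ is a product of at most $mk$ factors $1+\theta YG$. It therefore lies between $(1-\theta)^{mk}$ and $(1+\theta)^{mk}$.

Consider what the mechanism observes up to the payment of $i$, when $J_i=J$ and $E_i$ does not occur. Apart from $i$, only coin tossers have answered her tasks. Every such record thus has the same probability whether she is truthful or tosses coins. The probability of $J_i=J$ is also the same in both cases, since the announcement precedes her answers. Conditional DUSIC now gives $P^J(E_i\mid J_i=J)\ge C/(2B)$. Hence
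$$P(E_i,\,J_i=J)\ge\frac{C}{2B}(1-\theta)^{mk}P^J(J_i=J)\ge\frac{C}{2B}\Big(\frac{1-\theta}{1+\theta}\Big)^{mk}P(J_i=J).$$
Sum over $J$ and $i$, and note that a gold task belongs to at most $r$ batches. ∎

### B Proofs of Lemmas 1–4

After $t$ steps, the walk from $u$ is at $2^tu+b$, with $b$ uniform on $\{0,\dots,2^t-1\}$. Its transition probabilities therefore satisfy
$$|p_t(u,w)-1/N|\le2^{-t}.\tag{2}$$
In particular, its endpoint is within $0.01$ of uniform in $\ell_1$ distance. Every worker has two incoming arcs, so $\sum_up_t(u,w)=1$.

Write $\sigma_u=\operatorname{sign}\theta_u$ and $\mu(\xi)=\frac1N\sum_w\sigma_w\xi_w$.

**Proof of Lemma 1.** The estimates use disjoint tasks and are independent. By Hoeffding's inequality, each is inaccurate with probability at most $p=\exp(-\Omega(s\rho^2))=\exp(-\Omega(m^{0.3}))$. Since $\mathbb EF(u)\le(\ell+4)p$ and $\ell=O(m^3)$, Markov's inequality gives the first claim.

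For a set $V$ of $k$ workers, write
$$\sum_{u\in V}F(u)=\sum_e\lambda_e\mathbf 1[e\text{ is inaccurate}],$$
where $e$ ranges over the estimates and $\sum_e\lambda_e\le k(\ell+4)$. For an arc, (2) gives
$$\lambda_e\le\sum_{t<\ell}\min\{1,\ k2^{-t}+k/N\}\le\log_2k+3+\ell k/N=O(\ln k).$$
The last step uses $(\ln N)/N\le(\ln k)/k$. The other estimates have $\lambda_e\le3$.

By the Chernoff bound, a sum of independent variables in $[0,\Lambda]$ with mean at most $\nu$ reaches $y$ with probability at most $(e\nu/y)^{y/\Lambda}$. Take $y=\gamma k/100$, $\nu=k(\ell+4)p$ and $\Lambda=O(\ln k)$. Then $e\nu/y=\exp(-\Omega(m^{0.3}))$, which gives the second claim. ∎

**Proof of Lemma 2.** Put $\tau=\operatorname{sign}\mu(\xi)$. An accurate arc from $x$ to $y$ with a nonzero label has label $\sigma_x\sigma_y$. A walk from $u$ to $w$ along such arcs therefore has product $\sigma_u\sigma_w$.

Let $u\in\mathcal P$ be clean. Since $|(M\xi)_u|\ge0.7$, her walk meets a zero label with probability at most $0.3$. It meets an inaccurate arc with probability at most $0.01$. Together with (2), this gives
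$$|(M\xi)_u-\sigma_u\mu(\xi)|\le0.3+2(0.01)+0.01<0.7 .$$
Hence $t_u$ has sign $\tau\sigma_u$. Her three local estimates are accurate and bounded away from zero, so $t_u^2=\theta_u^2+O(\rho)$. As $|t_u|\ge\theta/2$, we get $|t_u|=|\theta_u|+O(\rho)$. ∎

**Proof of Lemma 3.** Call a clean worker $u$ *regular* if $i\notin\{u,u+1,u+2\}$ and her walk cannot reach $i$ in fewer than ten steps. This excludes at most $3+2^{10}$ clean workers, so at least $0.98N$ workers are regular.

By (2), the walk from a regular $u$ visits $i$ with probability at most $2^{-9}+\ell/N\le0.01$. In a reliable profile, every accurate arc from $x$ to $y$ that avoids $i$ has label $\sigma_x\sigma_y$. The product of the labels is thus $\sigma_u\sigma_w$ with probability at least $0.98$, where $w$ is the endpoint. Therefore
$$\sum_w|M(u,w)-\sigma_u\sigma_w/N|\le0.05.\tag{3}$$

For a regular $v$, (3) shows that $\xi'=\operatorname{sign}M(v,\cdot)$ differs from $\sigma_v\sigma$ in at most $0.05N$ places. So $|\mu(\xi')|\ge0.9$, and (3) gives $\|M\xi'\|_1\ge0.98\cdot0.85N>0.83N$. The chosen vector $\xi$ then satisfies
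$$0.83<\|M\xi\|_1/N\le|\mu(\xi)|+0.05+0.02 .$$
Thus $|\mu(\xi)|>0.76$, and $|(M\xi)_u|>0.7$ for every regular $u$.

The local estimates of a regular $u$ have absolute value at least $\theta^2-\rho$. Moreover $|t_u|=|\theta_u|+O(\rho)\ge\theta(1+|\hat a_u|)-O(\rho)$. Hence $u\in\mathcal P$. ∎

**Proof of Lemma 4.** The exam peers are the workers $i+h'-h$, with $h\ne h'$ in one set $H$. The witnesses are the workers $i+h'-h+b'-b$, with $b\ne b'$ in another set. Since $N\ge3^m$, different signed sums of distinct powers $3^0,\dots,3^{m'-1}$ are different modulo $N$.

An exam peer therefore determines $(h,h')$, and no witness is $i$ or an exam peer. A witness determines the unordered pair $\{(h,h'),(b,b')\}$. Its two orderings correspond to the two test tasks in which she appears. ∎

### C Proofs of Theorem 3 and the Corollaries

Fix a worker $i$. The exam and reserve tasks are independent of the estimates. Given the estimates, the pool, the usable tasks and $\tau$ are fixed. By Lemma 4, the test tasks of different exam peers are distinct, and hence independent.

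For $u\in\mathcal P$, clipping changes the mean of $Z_u$ by at most $\sqrt\rho/|t_u|$. If $u$ is also clean, Lemma 2 gives
$$\mathbb E[Z_u\mid G]=\tau\theta G+O(\sqrt\rho).\tag{4}$$
Let $\Pi_j$ be the law that $(Y_j,Z_1,\dots,Z_{r-1})$ would have if (4) had no error term. With $x(z)=\tanh(\alpha\sum_lz_l)$ and $\alpha=\operatorname{artanh}\theta$,
$$\Pi_j(y,z)=Q_{r-1}(z)\,\frac{1+y\,(a_j+\tau\theta_jx(z))}{2}.$$
It follows that
$$\|\Pi_j-\Pi_j^1\times Q_{r-1}\|_1\le|\theta_j|,\qquad \mathbb E_{\Pi_j}[YZ_1]=\tau\theta\theta_j.\tag{5}$$

**Proof of Theorem 3(i).** The audit decision, the choice of $j$, and the values of $w_j$ and $\Gamma$ depend only on tasks outside the batch of $i$ and on the mechanism's randomness. This follows from step 1 of the calibration, from $i\notin\mathcal P$ and from Lemma 4. Given these data,
$$\mathbb E[Y_i^*G_i^*]=\theta_i,\qquad \mathbb E[Y_j(Y_i-Y_i^*)]=\theta_i\theta_j .$$
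Thus $\mathbb ER_i=c_i\theta_i$, where
$$c_i=\mathbb E\big[\mathbf 1_{\text{audit}}+\mathbf 1_{\text{no audit}}\,\Gamma w_j\theta_j\big]\tag{6}$$
does not depend on $(a_i,\theta_i)$. The worker $v$ and the reserve tasks are independent of the calibration and the tests. Averaging over them replaces $\Gamma$ in (6) by
$$\bar\Gamma=\frac1{|\mathcal P|}\sum_{u\in\mathcal P}\frac{\theta_u}{t_u}.$$

By Lemma 1, a union bound and Markov's inequality, with probability $1-\exp(-\Omega(m^{0.3}))$ no witness is dirty and at most $\rho N$ workers are dirty. Condition on such estimates. If $|\mathcal P|\ge N/2$, Lemma 2 gives $\bar\Gamma=\tau+O(\rho)$.

By (4), Hoeffding's inequality and a union bound, with probability $1-\exp(-\Omega(m\rho))$ every exam peer with at least $m/2$ usable tasks has $\|\pi_j-\Pi_j\|_1=O(\sqrt\rho)$. If such a peer is not silent, (5) gives
$$|\theta_j|\ge\delta-O(\sqrt\rho),\qquad f_j=\tau\theta_j+O(\sqrt\rho).$$
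So $w_j\theta_j=\tau+O(\sqrt\rho)$, and $\bar\Gamma w_j\theta_j=1+O(\sqrt\rho)$.

The integrand in (6) is bounded, and the exceptional events have probability $o(\sqrt\rho)$. Hence $c_i=1+O(\sqrt\rho)=1+O(m^{-1/20})$. ∎

**Proof of Theorem 3(ii).** We bound the probability that $i$ is audited. Fix a small $\gamma>0$.

*Step 1: most test tasks are usable.* Apply Lemma 1 to the whole block and to the set of witnesses. Except with probability $e^{-\omega(m^2)}$, at most $N/100$ workers and at most $\gamma m^2$ witnesses are dirty. Condition on such estimates.

By Lemma 3, $|\mathcal P|\ge N/2$, and at most $2\gamma m^2$ witnesses are dirty or outside $\mathcal P$. These witnesses give at most $4\gamma m^2$ answers on test tasks.

Let $k_j$ be the number of usable test tasks of $j$, and let $J=\{j:k_j\ge m/2\}$. An exam peer outside $J$ has at least $m/3$ unusable test tasks. So there are at most $12\gamma m$ such peers, and they hold at most $6\gamma m^2$ usable tasks. Therefore
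$$\sum_{j\in J}k_j\ge(r-1)m'(m'-r)-10\gamma m^2\ge(r-1-11\gamma)m^2.\tag{7}$$

*Step 2: passing to the ideal law.* Under the *ideal law*, the usable tasks are independent and those of $j$ have law $\Pi_j$. Given $G$, each value of an ideal $Z_u$ has probability at least $(1-\theta)/2$.

By (4), the true conditional probability is at most $1+O(\sqrt\rho)$ times the ideal one for a clean witness. For a dirty witness it is at most $2/(1-\theta)$ times the ideal one. The true probability of any event concerning the tests is thus at most its ideal probability times
$$e^{o(m^2)}\big(2/(1-\theta)\big)^{4\gamma m^2}.\tag{8}$$

*Step 3: one silent peer.* Let $\mathcal S_\delta$ be the set of laws within $\ell_1$ distance $\delta$ of some product $\beta\times Q_{r-1}$, where $\beta$ is a law on $\{\pm1\}$. A silent peer $j\in J$ has $\pi_j\in\mathcal S_\delta$. By the method of types (Cover and Thomas 2006, Chapter 11), this has ideal probability at most
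$$(m+1)^{2^r}\exp\Big(-k_j\inf_{\pi\in\mathcal S_\delta}\mathrm{KL}(\pi\,\|\,\Pi_j)\Big).$$

Consider the channel that replaces the first coordinate $Y$ by a sign with mean $\tau\theta(Y-a_j)/\theta_j$. This mean lies in $[-1,1]$ because the profile is reliable. The channel maps $\Pi_j$ to $Q_r$ and maps $\mathcal S_\delta$ into itself. By data processing, the infimum is at least
$$D_\delta=\min_{\pi\in\mathcal S_\delta}\mathrm{KL}(\pi\,\|\,Q_r).$$

Since $Q_r$ has full support, continuity and compactness give $D_\delta\to\min_\beta\mathrm{KL}(\beta\times Q_{r-1}\,\|\,Q_r)$ as $\delta\to0$. This function of $\beta$ is convex and unchanged by exchanging the two labels. Its minimum is therefore attained at $\beta=U$ and equals $D$.

*Step 4: all peers.* An audit requires every $j\in J$ to be silent, and these events are independent under the ideal law. Combining Step 3 with (7) and (8), the audit probability is at most
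$$\exp\Big(-\Big[(r-1-11\gamma)D_\delta-4\gamma\ln\tfrac{2}{1-\theta}-o(1)\Big]m^2\Big)+e^{-\omega(m^2)} .$$
Choose $\delta$ and $\gamma$ small, and then $m_0$ large, so that this is at most $\frac12\exp(-(1-\eta)(r-1)Dm^2)$.

Each audit costs at most one gold task. Each block costs one more, and there are at most $1+2ne^{-m^3}$ blocks. Adding these contributions proves the bound. ∎

**Proof of Corollary 1.** We take $m_0$ large enough that $c_i>1/2$. Without effort, the expected utility is $0$. With effort it is
$$\frac{2C}{\theta}\,c_i(\operatorname{tr}A_i-1)(\operatorname{tr}S_i-1)-C .$$
This is uniquely maximized at $S_i=I$, where it is positive. Reports that are independent of the truth have $\theta_i=0$, and hence expected reward zero. ∎

**Proof of Corollary 2.** For (i), apply Theorem 1 with $k=(r-1)m$. Then $Dmk\le(1-\varepsilon)^2\ln n$, and the remaining factors other than $n$ are at least $n^{-o(1)}$.

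For (ii), run the Wide Trust Mechanism with batch size $\lceil(1+\varepsilon)m^*\rceil$, and choose $\eta$ with $(1-\eta)(1+\varepsilon)^2>1$. The conditions of Theorem 3 hold for large $n$, and its bound on gold becomes $1+n^{-\Omega(1)}$. Corollary 1 gives DUSIC with $B=64C/(\theta^2\delta)$. ∎
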